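# Generic Well-Posedness of Nonconvex Variational Problems under Autonomous Perturbations

Claude

*Autonomous unpublished manuscript*

We study the problem of minimizing
$$\int_\Omega \big[\,W(x,u,\nabla u)+a(u)+B(u)\cdot\nabla u\,\big]\,dx,\qquad u=g\ \text{ on }\partial\Omega,$$
over maps $u$ from a bounded Lipschitz domain $\Omega\subset R^n$ into $R^m$. The integrand $W$ is fixed, is continuous in $(u,\nabla u)$ and has growth of order $p>1$ in $\nabla u$. No convexity of any kind is required of it. A convex constraint on $\nabla u$ is allowed, provided $g$ satisfies it with a uniform margin.

Only the bounded continuous functions $a$ and $B$ vary, in the uniform norm. The term they contribute does not depend on $x$, is weakly continuous, and leaves the gap between $W$ and its quasiconvex envelope unchanged.

We prove that such a term generically restores the existence of solutions, for all these data, **if and only if $m>n$**.

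- If $m>n$, then outside a $\sigma$-porous set of pairs $(a,B)$ every minimizing sequence has a subsequence converging in $W^{1,p}$ to a solution. All solutions have the same distribution of $(u,\nabla u)$.
- If $m<n$, there is an unconstrained problem which has no solution for any small $(a,B)$.
- If $m=n$, there is a problem which has no solution for most small $(a,B)$. For $n\ge 2$ this example uses a gradient constraint.

The positive result also holds in nonlinear elasticity ($m=n<p$, $\det\nabla u>0$, $g$ injective), for every lower semicontinuous $p$-coercive stored energy. There the solution is unique as well.

Revalski [11] proved that most constrained minimization problems are well-posed, and pointed out that such a result need not pass to a subclass. For nonconvex variational problems, generic well-posedness was obtained by Ioffe and Zaslavski [9]. With perturbations $B(x)\cdot\nabla u$ it follows from Stegall's principle [12]; see [7] for a recent use of that principle in control theory. These results use perturbations that depend on the independent variable, and can therefore prescribe the gradient point by point. An autonomous perturbation sees only the distribution of $(u,\nabla u)$.

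## 1. Notations, Definitions and Main Result

Let $\Omega\subset R^n$ be a bounded connected open set with Lipschitz boundary. Let $1<p<\infty$, $g\in W^{1,p}(\Omega;R^m)$ and $\mathscr A=g+W_0^{1,p}(\Omega;R^m)$. We write $|\cdot|$ both for Euclidean norms and for Lebesgue measure.

Let $W:\Omega\times R^m\times R^{m\times n}\to(-\infty,+\infty]$ be a Borel function, lower semicontinuous in its last two variables, such that
$$W(x,z,\xi)\ge c|\xi|^p-C \tag{1.1}$$
for some $c>0$ and $C$. Put $J(u)=\int_\Omega W(x,u,\nabla u)\,dx$. We assume that $J$ is finite somewhere on $\mathscr A$.

**Definition 1.1.** The data $(\Omega,g,W)$ are called *regular* if there are a closed convex set $K\subset R^{m\times n}$ and $\rho>0$ such that:

1) for almost every $x$, the closed ball with center $\nabla g(x)$ and radius $\rho$ lies in $K$;
2) $W=+\infty$ for $\xi\notin K$;
3) $W(x,\cdot,\cdot)$ is continuous on $R^m\times K$, and $W\le C(1+|z|^p+|\xi|^p)$ there.

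Regular data are called *unconstrained* if $K=R^{m\times n}$.

For regular data, $J$ is norm continuous on $\{u\in\mathscr A:\nabla u\in K\text{ a.e.}\}$.

We use two Banach spaces of perturbations, each with the supremum norm. The main one, $\mathscr H$, consists of the bounded continuous maps $h=(a,B):R^m\to R\times R^{m\times n}$. The other, $\mathscr C$, consists of the bounded continuous functions on $R^m\times R^{m\times n}$. Put
$$\Lambda_h(u)=\int_\Omega h(u)\cdot(1,\nabla u)\,dx\quad(h\in\mathscr H),\qquad \Lambda_h(u)=\int_\Omega h(u,\nabla u)\,dx\quad(h\in\mathscr C).$$
The letter $P$ stands for either space. A bounded continuous function of $z$ alone is regarded as an element of both. For $h\in P$ and $\varepsilon\ge0$ let
$$I_h=J+\Lambda_h,\qquad v(h)=\inf_{\mathscr A}I_h,\qquad L_h(\varepsilon)=\{u\in\mathscr A: I_h(u)\le v(h)+\varepsilon\}.$$
"The problem $h$" means the problem of minimizing $I_h$ over $\mathscr A$.

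Let $Q(u)=\int_\Omega|(1,\nabla u)|\,dx$, so that $|\Lambda_h|\le\|h\|Q$. By (1.1) and Poincaré's inequality, for every integer $l\ge0$ there is a constant $M_l$ with the following property. If a functional $\lambda$ satisfies $|\lambda|\le(l+2)Q$, then $\inf(J+\lambda)$ is finite, and
$$(J+\lambda)(u)\le\inf(J+\lambda)+1\quad\Longrightarrow\quad Q(u)\le M_l,\ \ \|u\|_{W^{1,p}}\le M_l. \tag{1.2}$$
Consequently, for $\|h\|,\|h'\|\le l+2$ and $0\le\varepsilon\le1$,
$$L_{h'}(\varepsilon)\subset L_h\big(\varepsilon+2M_l\|h-h'\|\big). \tag{1.3}$$

**Definition 1.2.** The problem $h$ is *well-posed in the generalized sense* if every minimizing sequence has a subsequence converging in the norm of $W^{1,p}$ to a solution. It is *well-posed* if, in addition, the solution is unique.

By (1.3), solutions of problems $h_i\to h$ form a minimizing sequence for $h$. So these notions include the corresponding stability with respect to $h$.

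A subset $S$ of a Banach space is *porous* if there is $\theta>0$ with this property: for all $h\in S$ and $r\in(0,1]$, some ball of radius $\theta r$, centered within distance $r$ of $h$, misses $S$. A countable union of porous sets is *$\sigma$-porous*. Its complement contains a dense $G_\delta$-set. For porosity in variational principles see [6].

Put $N(\xi)=(1,\xi)/|(1,\xi)|$. For $k\in\mathscr H$ with $\|k\|\le1$ define
$$D_k(u)=Q(u)-\Lambda_k(u),\qquad \Delta_k(u)=\int_\Omega|N(\nabla u)-k(u)|^2dx.$$
Since $|N-k|^2\le2(1-k\cdot N)$ and $|(1,\xi)|\ge1$, we have
$$0\le\Delta_k\le2D_k. \tag{1.4}$$
Thus a small value of $D_k(u)$ means that the gradient of $u$ is nearly a function of its value. We shall need the following condition.

**(F)** Whenever $u\in\mathscr A$, $J(u)<\infty$ and $\varepsilon>0$, there are $\tilde u\in\mathscr A$ and $k\in\mathscr H$ with $\|k\|\le1$ such that
$$\|\tilde u-u\|_{W^{1,p}}<\varepsilon,\qquad J(\tilde u)<J(u)+\varepsilon,\qquad D_k(\tilde u)<\varepsilon.$$

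Three lemmas lead to the main theorem.

**Lemma 1.3.** If $m>n$, all regular data satisfy (F).

**Proof.** Replacing $u$ by $(1-s)u+sg$ with small $s>0$, we may assume that the ball with center $\nabla u(x)$ and radius $s\rho$ lies in $K$ for almost every $x$.

Fix $\delta>0$. A Sobolev map is Lipschitz on suitable compact sets of nearly full measure [8]. Hence there are disjoint compact sets $E_1,\dots,E_q\subset\Omega$ and unit vectors $\nu_1,\dots,\nu_q$ such that $u$ is Lipschitz on $E_i$, $|N(\nabla u)-\nu_i|\le\delta$ on $E_i$, and
$$\int_{\Omega\setminus\bigcup E_i}|(1,\nabla u)|\,dx<\delta. \tag{1.5}$$
Because $m>n$, each $u(E_i)$ is a compact null set in $R^m$.

Choose $\chi_i\in C_c^\infty(\Omega)$ equal to $1$ near $E_i$ and to $0$ near the other sets $E_j$. For $c_1,\dots,c_q\in R^m$ put $\tilde u=u+\sum\chi_ic_i$. Given $x\in E_i$ and $j\ne i$, we have $\tilde u(x)\in\tilde u(E_j)$ exactly when
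$$c_i-c_j\in u(E_j)-u(x).$$
This happens only for a null set of parameters. By Fubini's theorem, for almost every choice of the parameters all the sets $E_i\cap\tilde u^{-1}(\tilde u(E_j))$, $i\neq j$, are null.

Make such a choice so close to zero that $|\nabla\tilde u-\nabla u|\le\min(1,s\rho)$ and the first two inequalities of (F) hold. Shrink the compact sets $E_i$ so that they avoid these null sets and (1.5) remains true. The sets $\tilde u(E_i)$ are now compact and pairwise disjoint. So there is $k\in\mathscr H$ with $\|k\|\le1$ and $k=\nu_i$ on $\tilde u(E_i)$. Since $\nabla\tilde u=\nabla u$ on $E_i$,
$$D_k(\tilde u)\le\delta Q(u)+2\int_{\Omega\setminus\bigcup E_i}|(1,\nabla\tilde u)|\,dx\le\delta\,(Q(u)+4).$$
This is less than $\varepsilon$ for small $\delta$. ∎

In the next proof we subtract a convex functional and then linearize it at a near minimizer. This device is familiar from the theory of farthest points [1].

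**Lemma 1.4.** Assume (F). For every $h\in P$ outside a $\sigma$-porous set and every integer $j\ge1$, there are $\varepsilon_j>0$ and $k_j\in\mathscr H$ with $\|k_j\|\le1$ such that
$$\Delta_{k_j}(u)\le1/j\quad\text{for all }u\in L_h(\varepsilon_j). \tag{1.6}$$

**Proof.** Let $S_{j,l}$ be the set of those $h$ with $\|h\|\le l$ for which no such $\varepsilon_j,k_j$ exist. We show that it is porous, with $\theta=1/(4j(3+2M_l))$.

Let $h_0\in S_{j,l}$ and $r\in(0,1]$. Put $J'=I_{h_0}-rQ$ if $P=\mathscr H$, and $J'=I_{h_0}$ if $P=\mathscr C$. The functionals $Q$ and $\Lambda_{h_0}$ are norm continuous. So (F) gives $u_0$ and $k$ with
$$J'(u_0)\le\inf J'+\theta r,\qquad D_k(u_0)\le\theta.$$
Define $h_1=h_0-rk$ in the first case, and $h_1=h_0+\frac r4|N(\xi)-k(z)|^2$ in the second. Then $\|h_1-h_0\|\le r$ and
$$I_{h_1}=J'+rT,$$
where $T=D_k$ or $T=\Delta_k/4$ respectively. In both cases $\Delta_k/4\le T\le D_k$ by (1.4).

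Let $\|h-h_1\|\le\theta r$ and $u\in L_h(\theta r)$. By (1.2), both $Q(u)$ and $Q(u_0)$ are at most $M_l$. Therefore
$$\inf J'+rT(u)\le I_{h_1}(u)\le I_{h_1}(u_0)+\theta r(1+2M_l)\le\inf J'+\theta r(3+2M_l).$$
It follows that $\Delta_k(u)\le4T(u)\le1/j$. Hence $h\notin S_{j,l}$. ∎

The third lemma is a porous form of the usual argument for generic uniqueness of minimizing measures (compare [10]).

**Lemma 1.5.** Let $e\in P$, $\|e\|\le1$. For every $h$ outside a $\sigma$-porous set, $\Lambda_e$ is constant on the solution set $L_h(0)$.

**Proof.** Fix $l$ and rationals $\alpha<\beta$. Let $S$ be the set of those $h$ with $\|h\|\le l$ which have one solution with $\Lambda_e<\alpha$ and another with $\Lambda_e>\beta$. It suffices to show that $S$ is porous.

Take $\theta\in(0,1]$ with $2\theta M_l\le\beta-\alpha$. Let $h\in S$, and let $u$ be a solution for $h$ with $\Lambda_e(u)<\alpha$. Suppose that $r\in(0,1]$, $\|h'-h-re\|\le\theta r$, and $\tilde u$ is a solution for $h'$. Adding the inequalities $I_{h'}(\tilde u)\le I_{h'}(u)$ and $I_h(u)\le I_h(\tilde u)$ gives $\Lambda_{h'-h}(\tilde u)\le\Lambda_{h'-h}(u)$. Thus
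$$\Lambda_e(\tilde u)\le\Lambda_e(u)+2\theta M_l<\beta,$$
and so $h'\notin S$. ∎

**Theorem 1.6.** Let $m>n$ and let the data be regular; more generally, let the data satisfy (F). Then for every $h\in P$ outside a $\sigma$-porous set:

a) the problem $h$ is well-posed in the generalized sense, and in particular has a solution;

b) there is a Borel map $G:R^m\to R^{m\times n}$ such that every solution satisfies $\nabla u=G(u)$ almost everywhere;

c) the image of Lebesgue measure under $(u,\nabla u)$ is the same for all solutions.

**Proof.** We exclude the exceptional set of Lemma 1.4. We also exclude those of Lemma 1.5 for $e$ in a countable dense subset of the unit ball of $C_c(R^m)$.

a) Let $\{u_i\}$ be a minimizing sequence. By (1.2) and Rellich's theorem, we may assume that it converges to some $u\in\mathscr A$ weakly in $W^{1,p}$ and almost everywhere. For each $j$ the sequence $k_j(u_i)$ then converges in $L^2$. Hence (1.6) gives
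$$\limsup_{i,i'\to\infty}\|N(\nabla u_i)-N(\nabla u_{i'})\|_{L^2}\le2/\sqrt j.$$
So $N(\nabla u_i)$ converges in $L^2$ and, along a subsequence, almost everywhere.

By Fatou's lemma, $\liminf|\nabla u_i|<\infty$ almost everywhere. Therefore the first coordinate of $\lim N(\nabla u_i)$ is positive, and $\nabla u_i$ converges almost everywhere. Being bounded in $L^p$, it converges in $L^1$, and its limit is $\nabla u$. In particular $\Lambda_h(u_i)\to\Lambda_h(u)$.

Fatou's lemma for the nonnegative integrand $W-c|\xi|^p+C$ now yields
$$v(h)=\lim I_h(u_i)\ge I_h(u)+c\Big(\limsup\|\nabla u_i\|_{L^p}^p-\|\nabla u\|_{L^p}^p\Big).$$
The bracket is nonnegative and $I_h(u)\ge v(h)$. So $u$ is a solution and $\|\nabla u_i\|_{L^p}\to\|\nabla u\|_{L^p}$. Together with weak convergence, this gives norm convergence.

b), c) By the choice of the functions $e$, all solutions $u$ carry Lebesgue measure to the same measure $\mu$ on $R^m$. By (1.6), $k_j(u)\to N(\nabla u)$ in $L^2(\Omega)$ for each of them. Hence $\{k_j\}$ converges in $L^2(\mu)$ to a Borel map $k$, and $N(\nabla u)=k(u)$ almost everywhere for every solution.

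Put $G=N^{-1}\circ k$ where this is defined, and $G=0$ elsewhere. This proves b). The distribution of $(u,\nabla u)$ is the image of $\mu$ under $z\mapsto(z,G(z))$, which proves c). ∎

If a load is allowed to vary as well, the solution itself becomes unique.

**Corollary 1.7.** Under the assumptions of Theorem 1.6, the problem of minimizing $I_h(u)+\int_\Omega b\cdot u\,dx$ is well-posed for all $(h,b)$ outside a $\sigma$-porous subset of $P\times L^\infty(\Omega;R^m)$.

**Proof.** By Poincaré's inequality, $|\int b\cdot u|\le C_1\|b\|_\infty Q(u)$ on $\mathscr A$ for some $C_1$. Give the product the norm $\|h\|+C_1\|b\|_\infty$. The proofs above apply to it without change; in Lemma 1.4 only the component $h$ is moved. Now use Lemma 1.5 for countably many directions $(0,b)$ which separate the points of $L^1$. ∎

Let $\mathscr F$ be the set of all continuous autonomous integrands $f(z,\xi)$ satisfying $c|\xi|^p-C\le f\le C(1+|\xi|^p)$, with positive constants depending on $f$. It is complete in the uniform metric
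$$d(f_1,f_2)=\sup\frac{|f_1-f_2|}{1+|f_1-f_2|}$$
used in [11]. The sets $f+\mathscr C$ partition $\mathscr F$ into open sets, and Theorem 1.6 applies to each of them. This gives the following.

**Corollary 1.8.** Let $m>n$, and fix $\Omega$ and $g$. For all $f$ in a dense $G_\delta$-subset of $\mathscr F$, the problem of minimizing $\int_\Omega f(u,\nabla u)\,dx$ over $\mathscr A$ is well-posed in the generalized sense.

## 2. Injective case

The inequality $m>n$ served only to separate the images of different parts of $\Omega$. In nonlinear elasticity they are separated from the start.

Let $m=n<p$, and let $g$ be injective on $\overline\Omega$. Then $g(\Omega)$ is open and connected, and $g(\partial\Omega)$ is a null set disjoint from it. Suppose that $u\in\mathscr A$ and $\det\nabla u>0$ almost everywhere. By a theorem of Ball [2, Theorem 1], $u(\overline\Omega)=g(\overline\Omega)$, almost every point of this set has exactly one preimage, and
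$$\int_E\varphi(u)\det\nabla u\,dx=\int_{u(E)}\varphi\,dz$$
for measurable $E\subset\Omega$ and bounded measurable $\varphi$. In particular, preimages of null sets are null. We denote the almost everywhere defined inverse of $u$ by $X_u$.

**Theorem 2.1.** Let $m=n<p$ and let $g$ be injective on $\overline\Omega$. Let $W$ be Borel, lower semicontinuous in $(z,\xi)$, satisfy (1.1), and equal $+\infty$ for $\det\xi\le0$. Suppose that $J\not\equiv+\infty$ on $\mathscr A$. Then the problem $h$ is well-posed for every $h\in P$ outside a $\sigma$-porous set.

**Proof.** We first check (F), with $\tilde u=u$. Let $J(u)<\infty$. Choose a compact set $E\subset\Omega$ on which $u$ is injective and $\nabla u$ is continuous, and such that $\int_{\Omega\setminus E}|(1,\nabla u)|<\varepsilon/2$. The map $u(x)\mapsto N(\nabla u(x))$ is continuous on the compact set $u(E)$. It extends to some $k\in\mathscr H$ with $\|k\|\le1$, and then $D_k(u)<\varepsilon$.

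By Theorem 1.6, it remains to show that two solutions $u,\tilde u$ coincide if $(u,\nabla u)$ and $(\tilde u,\nabla\tilde u)$ have the same distribution.

Let $\varphi\in C_c^\infty(g(\Omega);R^n)$. The field $(\operatorname{adj}\nabla u)\varphi(u)$ has compact support in $\Omega$. By the Piola identity, its divergence is $(\operatorname{div}\varphi)(u)\det\nabla u$. Testing with the coordinate functions, we obtain
$$\int_{g(\Omega)}X_u\operatorname{div}\varphi\,dz=-\int_\Omega(\operatorname{adj}\nabla u)\varphi(u)\,dx.$$
The right side is the same for $u$ and $\tilde u$. Hence $X_u-X_{\tilde u}$ is constant almost everywhere in $g(\Omega)$.

The common distribution $\mu$ of $u$ and $\tilde u$ is absolutely continuous, and
$$\int X_u\,d\mu=\int_\Omega x\,dx=\int X_{\tilde u}\,d\mu.$$
So the constant is zero, and $u=\tilde u$. ∎

## 3. The case $m\le n$

For $m<n$ we start from the classical two-well problem, which has no minimizer [3]. We show that no small element of $\mathscr H$ can create one.

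**Proposition 3.1.** Let $m<n<p$. There are unconstrained regular data with $W=W(\xi)$, and a number $\eta>0$, such that the problem $h$ has no solution for any $h\in\mathscr H$ with $\|h\|<\eta$.

**Proof.** Let $\Omega=(0,1)^n$, $g(x)=Fx=(x_1,\dots,x_m)$ and $E=e_1\otimes e_n$. Let $\delta(\xi)$ be the distance from $\xi$ to $\{F-E,F+E\}$, and put $W=\delta+\delta^p$.

Fine sawtooth functions of $x_n$, cut off near $\partial\Omega$, show that $\inf J=0$. If $J(u)=0$, then $\partial_1(u-g)=0$, so $u=g$. But $J(g)>0$. Hence $J>0$ on $\mathscr A$.

Denote the columns of $\xi$ by $\xi_1,\dots,\xi_n$, and consider the minors
$$A_0(\xi)=\det(\xi_1,\xi_2,\dots,\xi_m),\qquad A_1(\xi)=\det(\xi_n,\xi_2,\dots,\xi_m).$$
For bounded continuous $\varphi:R^m\to R$ and $u\in\mathscr A$,
$$\int_\Omega\varphi(u)A_i(\nabla u)\,dx=\int_\Omega\varphi(g)A_i(F)\,dx. \tag{3.1}$$
For smooth $\varphi$ and $u-g\in C_c^\infty$ this is Stokes' theorem, since the form $\varphi\,dz_1\wedge\dots\wedge dz_m$ is exact. The general case follows by approximation.

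We have $A_0(F+tE)=1$ and $A_1(F+tE)=t$. So the polynomial map
$$Z(\xi)=(1,\xi)-A_0(\xi)(1,F)-A_1(\xi)(0,E)$$
vanishes at $F\pm E$. Its degree is at most $m$, hence $|Z|\le C_2W$ for some $C_2>0$. By (3.1),
$$|\Lambda_h(u)-\Lambda_h(g)|=\Big|\int_\Omega h(u)\cdot Z(\nabla u)\,dx\Big|\le C_2\|h\|J(u).$$
If $\|h\|<1/C_2$, it follows that $v(h)=\Lambda_h(g)$, while $I_h(u)>\Lambda_h(g)$ for every $u\in\mathscr A$. ∎

The case $m=n$ requires a different argument. We shall construct data for which solutions must have an invertible gradient on most of $\Omega$. A generic perturbation will force them to map a fixed portion of $\Omega$ into a null set.

Fix $p>n$. Write $x=(x',t)$ and $u=(y,w)$, where $x',y\in R^{n-1}$; these components are absent if $n=1$. Let
$$\Omega=(0,1)^{n-1}\times(-3,3),\qquad g(x)=(x',\gamma(t)),\qquad \gamma(t)=\operatorname{sign}(t)\,(|t|-2)_+ .$$
Denote the last row of a matrix $\xi$ by $q=(q',q_n)$. Let $\Theta$ be the matrix obtained from $\xi$ by replacing this row with $e_n$. With $U(s)=\min(|s|,1)$ and $\psi(s)=s+s^p$, put
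$$W_0(s,q)=U(s)+|q'|^p+\psi\big(\big||q_n|-1\big|\big),$$
$$V(s,q)=U(s)+|q'|^p+\psi\big((|q_n|-1)_+\big).$$
Finally, let $K=\{\xi:|\Theta-\mathrm{Id}|\le1/2\}$ and
$$W(z,\xi)=W_0(z_n,q)+C_3(1+|q|^p)\,|\Theta-\mathrm{Id}|\qquad(\xi\in K). \tag{3.2}$$
The constant $C_3\ge1$ is chosen in Lemma 3.2. These data are regular, and they are unconstrained for $n=1$.

The boundary condition gives $\int_\Omega U(w)\,\partial_tw\,dx=\int_{-1}^1|s|\,ds=1$. Also $U(s)(q_n-1)\le\big||q_n|-1\big|$. Evaluating $q$ and $\Theta$ at $\xi=\nabla u$, we obtain
$$J(u)-1\ge\int_\Omega\Big(\big||q_n|-1\big|^p+|q'|^p+|\Theta-\mathrm{Id}|\Big)dx\ge c_0\,\big|\{\det\nabla u=0\}\big|. \tag{3.3}$$
Here $c_0>0$, because the middle integrand is coercive and vanishes only at two invertible matrices.

For $h\in\mathscr H$ and $w\in\gamma+W_0^{1,p}(\Omega)$ define
$$S_h(w)=\int_\Omega V(w,\nabla w)\,dx+\Lambda_h\big((x',w)\big).$$
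This functional is coercive and norm continuous. It is also sequentially weakly lower semicontinuous, since $V$ is convex in $q$. Its minimizers therefore form a nonempty compact subset of $C(\overline\Omega)$.

We shall use the standard lamination. Suppose $w$ is affine on a simplex $T$ and $s_-<\partial_tw<s_+$. Add to $w$ a sawtooth function of $t$ with slopes $s_\pm-\partial_tw$, truncated at $\pm\operatorname{dist}(x,\partial T)$. As the amplitude tends to zero, the new functions converge uniformly to $w$ with bounded gradients. These gradients equal $(\nabla'w,s_\pm)$ outside a set whose measure tends to zero.

**Lemma 3.2.** If $C_3$ is large enough, the following assertions hold for $h\in\mathscr H$, $\|h\|\le1$.

a) For each $w$ there are $u_i\in\mathscr A$ converging uniformly to $(x',w)$ with $I_h(u_i)\to S_h(w)$.

b) $v(h)=\min S_h$.

c) $v(0)=1$, and there is $\eta_0>0$ such that $S_0(w)\le1+\eta_0$ implies $\|w-\gamma\|_\infty<1/4$.

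**Proof.** a) By density we may assume that $w$ is piecewise affine. Laminate with $s_\pm=\pm1$ on the simplices where $|\partial_tw|<1$. The assertion follows because $V$ does not depend on $q_n\in[-1,1]$, $V=W_0$ for $|q_n|\ge1$, and $\Lambda_h$ is sequentially weakly continuous.

b) By a), $v(h)\le\min S_h$. For the converse, let $u=(y,w)$ have finite energy and put $\Phi(x)=(y(x),t)$. Extended by the identity outside $\Omega$, the map $\Phi$ differs from the identity by a $\frac12$-Lipschitz map. So it is bi-Lipschitz and maps $\Omega$ onto $\Omega$.

The map $\tilde u=u\circ\Phi^{-1}$ belongs to $\mathscr A$ and has the form $(x',\tilde w)$. A change of variables gives
$$I_h(\tilde u)=\int_\Omega\Big[W_0(w,q\Theta^{-1})+h(u)\cdot(1,\xi\Theta^{-1})\Big]\det\Theta\,dx,\qquad\xi=\nabla u.$$
Fix $\xi\in K$ and regard this integrand as a function of $\Theta$ on the ball $|\Theta-\mathrm{Id}|\le1/2$. It is Lipschitz there, with constant at most $C_3(1+|q|^p)$ for some $C_3$ depending only on $n$ and $p$. With this constant in (3.2), we get $S_h(\tilde w)\le I_h(\tilde u)\le I_h(u)$.

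c) We have $V(s,q)\ge U(s)q_n$. Hence $S_0\ge1=S_0(\gamma)$.

For $s\ne0$, equality in the pointwise inequality requires $q_n=1$. So a minimizer of $S_0$ has $\partial_tw=1$ almost everywhere on $\{w\ne0\}$. As always, $\partial_tw=0$ almost everywhere on $\{w=0\}$. Since $w(x',\pm3)=\pm1$, this forces $w=\gamma$. The last assertion now follows from lower semicontinuity and the compact embedding of $W^{1,p}$ into $C(\overline\Omega)$. ∎

**Lemma 3.3.** Let $P=\mathscr H$, or let $n=1$ and $P=\mathscr C$. There is $\eta>0$ with the following property. For any $h\in P$ with $\|h\|<\eta$, any $\varepsilon>0$ and any integer $j\ge1$, there are $u\in L_h(\varepsilon)$ and a continuous $\varphi:R^n\to[0,1]$ such that
$$|\{\varphi>0\}|<2^{-j},\qquad\int_\Omega\varphi(u)\,dx>1/4.$$

**Proof.** *The case $P=\mathscr H$.* For small $\eta$, coercivity and Lemma 3.2 c) show that every minimizer of $S_h$ satisfies $\|w-\gamma\|_\infty<1/4$. Choose a minimizer $w$ which maximizes $\int_\Omega tw\,dx$ among all minimizers. We claim that $w$ is nondecreasing in $t$ on $(-1,1)$. To prove this we use polarization (see [4]).

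Let $|\tau|<1$, and put $w^*(x',t)=w(x',2\tau-t)$ on the slab $|t-\tau|<3-|\tau|$. Define $w^\tau=\min(w,w^*)$ on the lower half of the slab, $w^\tau=\max(w,w^*)$ on the upper half, and $w^\tau=w$ outside it.

One end of the slab lies on $t=\pm3$. Since $\|w-\gamma\|_\infty<1/4$, the value of $w$ at the lower end is smaller than its value at the upper end. On the lateral boundary $w=\gamma$, which is nondecreasing. Hence $w^\tau\in\gamma+W_0^{1,p}$.

The term $B_{nn}(x',w)\,\partial_tw$ in $S_h$ has an integral determined by the boundary values. The rest of the integrand does not depend on $t$ and is even in $\partial_tw$. At almost every pair of reflected points, the passage from $w$ to $w^\tau$ either keeps or interchanges the triples $(w,\nabla'w,|\partial_tw|)$. Thus $S_h(w^\tau)=S_h(w)$.

Moreover, $\int tw^\tau\ge\int tw$, with equality only if $w^\tau=w$. By the choice of $w$, we have $w^\tau=w$ for every $\tau\in(-1,1)$. This proves the claim.

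Consequently $\int_{-1}^1|\partial_tw|\,dt<1/2$ for almost every $x'$, and so $|\{|\partial_tw|\le1/2\}|>1$. Approximate $w$ in $W^{1,p}$ by an admissible piecewise affine $w_1$ such that
$$S_h(w_1)<v(h)+\varepsilon,\qquad|\{|\partial_tw_1|\le2/3\}|>9/10.$$
On each simplex where $0<|\partial_tw_1|\le2/3$, laminate with the slopes $0$ and $\operatorname{sign}\partial_tw_1$. In the limit the energy is unchanged, and the slope $0$ occupies at least one third of the simplex.

We obtain $w_2$ with $S_h(w_2)<v(h)+\varepsilon$. On a set of measure greater than $1/4$, it agrees with one of finitely many affine functions of $x'$. The image of this set under $(x',w_2)$ lies in a compact null set $Y$. Take $\varphi=1$ on $Y$ with $|\{\varphi>0\}|<2^{-j}$. Lemma 3.2 a), applied to $w_2$, provides $u$.

*The case $n=1$, $P=\mathscr C$.* We may assume that $\varepsilon$ is small. Choose a piecewise affine $u_0\in L_h(\varepsilon/2)$ with nonzero slopes. By (1.3), $J(u_0)\le1+\varepsilon+2M_0\eta$. For small $\eta$, Lemma 3.2 c) and (3.3) then give
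$$|u_0|<1/2\ \text{ on }[-2,2],\qquad|\{|u_0'|<1/2\}|<1. \tag{3.4}$$

Partition the range of $u_0$ by a finite set $Y$ containing $\pm1/2$, $\pm1$ and all the values of $u_0$ at its corners. This cuts the graph into affine pieces, each of which crosses one interval of the partition. Over each interval in $[-1/2,1/2]$, the ascending pieces outnumber the descending ones by one. Keep one ascending piece, and group the others into pairs of opposite directions.

By (3.4), all these pieces together take time at least $4$, and those kept take time less than $2+1$. So the pairs take time greater than $1$.

Remove the pairs. Every interval of the partition is still crossed, and the balance of directions is unchanged. Hence the remaining pieces can be arranged into an Eulerian path from $-1$ to $1$. For each removed pair, insert $i$ copies of it, scaled by $1/i$ in both variables, at a moment when the path visits the lower endpoint of its interval. Call the resulting admissible function $u$.

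Each slope is used for the same time as before, at values in the same interval. If the partition is fine enough, uniform continuity of the integrand on bounded sets gives $u\in L_h(\varepsilon)$ for all $i$. Take $\varphi=1$ near $Y$ with $|\{\varphi>0\}|<2^{-j}$. For large $i$ we have $\int\varphi(u)>1$. ∎

**Proposition 3.4.** Consider the data (3.2), with $P=\mathscr H$, or with $n=1$ and $P=\mathscr C$. In some open ball about $0\in P$, the perturbations for which a solution exists form a set of first category.

**Proof.** Take $\eta\le1$ as in Lemma 3.3 and so small that $2M_0\eta<c_0/8$. We work in the ball $\|h\|<\eta$. By (1.3) and (3.3), every solution $u$ of a problem in this ball satisfies
$$|\{\det\nabla u=0\}|<1/8. \tag{3.5}$$

Let $O_j$ be the set of those $h$ in the ball for which there is an open set $A_j\subset R^n$ such that $|A_j|<2^{-j}$ and $|u^{-1}(A_j)|>1/8$ for all $u\in L_h(0)$. We show that the interior of $O_j$ is dense in the ball.

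Given $h$ and a small $r>0$, apply Lemma 3.3 with $\varepsilon=r/32$, and put $h_1=h-r\varphi$. Then $v(h_1)\le v(h)+\varepsilon-r/4$. If $h'$ is close enough to $h_1$, every solution $u$ for $h'$ belongs to $L_{h_1}(\varepsilon)$ by (1.3). Therefore
$$v(h)-r\int_\Omega\varphi(u)\,dx\le I_{h_1}(u)\le v(h)+2\varepsilon-r/4.$$
This gives $\int\varphi(u)\ge3/16$. So $h'\in O_j$, with $A_j=\{\varphi>0\}$.

Now suppose that some $h\in\bigcap O_j$ has a solution $u$. The set $A=\limsup A_j$ is null, and $|u^{-1}(A)|\ge1/8$. The area formula [8], applied on the sets where $u$ is Lipschitz, shows that $\det\nabla u=0$ almost everywhere on $u^{-1}(A)$. This contradicts (3.5). ∎

Theorem 1.6 and Propositions 3.1 and 3.4 together give the characterization stated at the beginning.

**Theorem 3.5.** For positive integers $m$ and $n$ the following assertions are equivalent:

a) $m>n$;

b) for every $p\in(1,\infty)$ and all regular data, the problem $h$ is well-posed in the generalized sense outside a $\sigma$-porous subset of $\mathscr H$;

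c) for every $p\in(1,\infty)$ and all regular data with $W$ independent of $x$, the problem $h$ has a solution for all $h$ in a dense $G_\delta$-subset of $\mathscr H$.

For $n=1$ the threshold is also sharp when the whole autonomous integrand varies: Corollary 1.8 holds for $m\ge2$, and by Proposition 3.4 it fails for $m=1$. For $m=n=1$, Cellina and Mariconda [5] proved existence for a dense set of potentials in integrands of the form $a(u)+W(u')$. Proposition 3.4 shows that existence need not be generic under uniform perturbations of the potential.

**Remark 3.6.** Three questions are not settled here. For $m>n$ and without loads, we prove uniqueness of the distribution of $(u,\nabla u)$, and not of $u$ itself. For $m=n\ge2$ we do not know whether the gradient constraint can be removed from the counterexample. For $n\ge2$ and $m\le n$ our counterexamples concern $\mathscr H$, and they do not decide whether Corollary 1.8 remains true.
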